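# The Nyström Method Without an Eigengap: Sharp Bounds at Almost Every Cutoff

Claude

*Autonomous unpublished manuscript*

## Abstract

The rank-$r$ Nyström approximation $\hat K_r$, built from $m$ sampled columns of an $N\times N$ kernel matrix, is known to approach the best rank-$r$ approximation $K_r$ when the eigengap at $r$ is large. We ask how much of the spectrum can be occupied by the ranks at which it fails to do so. For every kernel matrix with bounded diagonal, we prove that $\|K_r-\hat K_r\|_F=O(N/(\epsilon^2m)^{1/3})$ at all ranks outside a set whose gaps $\ln(\lambda_r/\lambda_{r+1})$ sum to at most $\epsilon$. This bound is optimal up to a constant factor. A rank that attains it up to a logarithm can be certified from the sample, whereas cutting at the largest eigengap can give error about $N/m^{1/6}$. The rate improves to $N/\sqrt m$ exactly for the eigenvalue decay profiles with summable square roots. It also improves to $N/\sqrt m$ for every kernel matrix if the truncation is done last.

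## 1 Introduction

Kernel PCA, spectral embedding and spectral clustering work with the best rank-$r$ approximation $K_r$ of a kernel matrix $K$. The Nyström method (Williams & Seeger, 2001; Drineas & Mahoney, 2005) replaces it by a matrix $\hat K_r$ computed from $m$ columns. Mahdavi, Yang and Jin (2012) proved that $\|K_r-\hat K_r\|_F=O(N/\sqrt m)$ when $\lambda_r-\lambda_{r+1}=\Omega(N)$. Since the trace of $K$ is at most $N$, only a bounded number of ranks can meet this condition, and there may be none.

In this work we drop the condition and examine all ranks of one matrix together. We show that the inaccurate ranks always occupy a small part of the spectrum, and we determine how small. The upper bounds combine a perturbation inequality that needs no separation of eigenvalues with an estimate for the set of bad thresholds. The lower bounds hide random signs in the eigenvectors.

Section 2 poses the question and reviews earlier work. Section 3 presents the bounds, and Section 4 concludes. The longer proofs are in the appendices.

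## 2 Background and Motivation

Let $K\in\mathbb R^{N\times N}$ be positive semidefinite, with $K_{ii}\le1$ and eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Draw $m$ indices independently and uniformly. Let $K_b$ be the $N\times m$ matrix of sampled columns and $\hat K$ the $m\times m$ sampled submatrix. The Nyström approximation is
$$\hat K_r=K_b[\hat K]_r^\dagger K_b^\top,$$
where $[\cdot]_r$ denotes best rank-$r$ approximation, with ties broken by a fixed rule, and $K_r=[K]_r$.

Put $\Delta_r=(\lambda_r-\lambda_{r+1})/N$. If $\Delta_r$ exceeds a large multiple of $m^{-1/2}$, the bound of Mahdavi et al. (2012) gives, with high probability,
$$\|K_r-\hat K_r\|_F=O\left(\frac{N}{\Delta_r\sqrt m}\right).\tag{1}$$

At a prescribed rank, some condition of this kind is necessary. Let $K$ consist of two all-ones diagonal blocks of orders $(N\pm1)/2$, with $N\gg m$. With constant probability $\hat K_1$ keeps the smaller block. Its residual is then almost optimal, and yet $\|K_1-\hat K_1\|_F>N/\sqrt2$. Gap-free bounds on residuals (Drineas & Mahoney, 2005; Drineas & Ipsen, 2019; Bhattacharjee et al., 2026) therefore do not show that the method reproduces the kernel PCA embedding, whose Gram matrix is $K_r$.

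Mahdavi et al. motivate (1) by plotting error and eigengap across the ranks of a fixed matrix. Their theorem says that each inaccurate rank has a small gap. It leaves open whether many such gaps can together fill a large part of the spectrum. This suggests the following question.

*For one kernel matrix and one sample, how large can the eigengaps of all the inaccurate ranks be in total?*

Give each rank $r\le\operatorname{rank}K$ the **weight** $\ln(\lambda_r/\lambda_{r+1})$, which is infinite for the last rank. The weight of $r$ is the length, on a logarithmic axis, of the set of eigenvalue cutoffs that select $r$. For $0<\epsilon\le1$, define
$$\mathrm{err}_\epsilon=\min\Big\{u\ge0:\ \sum_{r:\ \|K_r-\hat K_r\|_F>u}\ln\frac{\lambda_r}{\lambda_{r+1}}\le\epsilon\Big\}.$$
There may be many exceptional ranks, but they are easy to avoid. For every target rank $k$, some $r\ge k$ with $\lambda_r\ge e^{-2\epsilon}\lambda_k$ has error at most $\mathrm{err}_\epsilon$.

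We also study the variant that truncates last,
$$\tilde K=K_b\hat K^\dagger K_b^\top,\qquad \tilde K_r=[\tilde K]_r$$
(Pourkamali-Anaraki & Becker, 2019; Tropp et al., 2017; Wang et al., 2019). We define $\widetilde{\mathrm{err}}_\epsilon$ in the same way, with $\tilde K_r$ in place of $\hat K_r$. The worst-case rates are as follows.

| Choice of rank | Distance to $K_r$, divided by $N$ |
|---|---|
| Prescribed in advance | $\Theta(1)$ |
| Largest eigengap in a spectral window (Theorem 5) | $m^{-1/6}$, up to logarithms |
| All ranks outside weight $\epsilon$ (Theorem 2) | $\Theta((\epsilon^2m)^{-1/3})$ |
| Best rank in a window, chosen in hindsight (Theorems 2 and 5) | $m^{-1/3}$, up to logarithms |
| All ranks outside weight $\epsilon$, truncating last (Theorem 6) | $\Theta((\epsilon m)^{-1/2})$ |

The closest later results sharpen perturbation bounds at a fixed rank. Tran et al. (2025) bound the change in a best rank-$r$ approximation when the gap exceeds four times the norm of the perturbation. Jirak and Wahl (2020) replace the gap by a relative rank condition involving all eigenvalues, and Stankewitz and Wahl (2026) develop that approach for kernel matrices. All of these assume separation at the chosen rank. One could apply them at the largest available gap, but Theorem 5 shows that this cannot give an exponent better than $1/6$. We know of no earlier sharp rate for $\|K_r-\hat K_r\|_F$ that is free of spectral assumptions.

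Several of our tools have precedents. Averaging spectral projections over a threshold goes back to Connes (1976), and finding a spectral gap by pigeonhole is familiar from regularity lemmas (Szegedy, 2011). We use eigenvector overlaps as in Hoffman and Wielandt (1953) and Reiß and Wahl (2020). Lemma 2 is in the spirit of the classical lemmas of Boole and Cartan, and its proof uses the usual Calderón–Zygmund excision. The hidden signs follow Assouad's method.

## 3 Approximation Error Bounds at Almost Every Cutoff

Write $K_{ij}=\langle\phi_i,\phi_j\rangle$, where the feature vectors $\phi_i=\kappa(\mathbf x_i,\cdot)$ have norm at most one and may repeat. We work in their span, of dimension $n=\operatorname{rank}K$. The sampled vectors $\hat\phi_1,\dots,\hat\phi_m$ are called landmarks. The letters $c,C$ denote positive absolute constants, and $\nu$ is the measure $dt/t$ on $(0,\infty)$.

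### 3.1 Preliminaries

Define the integral operators and their difference by
$$L_N=\frac1N\sum_{i=1}^N\phi_i\phi_i^\top,\qquad L_m=\frac1m\sum_{i=1}^m\hat\phi_i\hat\phi_i^\top,\qquad E=L_m-L_N,\qquad \eta=\|E\|_{HS}.$$
Both operators have trace at most one. Their eigenpairs, in decreasing order, are $(\mu_i,\varphi_i)$ and $(\hat\mu_i,\hat\varphi_i)$. Here $\mu_i=\lambda_i/N$, the nonzero $\hat\mu_i$ are the nonzero eigenvalues of $\hat K/m$, and $\mu_{n+1}=\hat\mu_{n+1}=0$.

Let $H_r$ and $\hat H_r$ project onto the first $r$ eigenvectors of $L_N$ and $L_m$. Let $\Pi$ project onto the span of the landmarks, and put $\Pi^\perp=I-\Pi$.

The matrix $X=(\phi_1,\dots,\phi_N)$ factors as $\sqrt N L_N^{1/2}V^\top$ with $V^\top V=I$. Hence, for any operator $T$,
$$X^\top TX=N\,VL_N^{1/2}TL_N^{1/2}V^\top.\tag{2}$$
As in Proposition 1 of Mahdavi et al. (2012), the choices $T=H_r$ and $T=\Pi$ give $K_r$ and $\tilde K$, and $T=\hat H_r$ gives $\hat K_r$ when $\hat\mu_r>0$.

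We also use
$$\|S^{1/2}ZS^{1/2}\|_{HS}\le\|SZ\|_{HS}\qquad(S\succeq0,\ Z=Z^\top),\tag{3}$$
which follows from $s_is_j\le(s_i^2+s_j^2)/2$ in an eigenbasis of $S$.

**Lemma 1.** *We have $\mathbb E\|E\varphi_i\|^2\le\mu_i/m$ and $\mathbb E\eta^2\le1/m$. With probability at least $1-\delta$, $\eta\le(1+\sqrt{\ln(1/\delta)})/\sqrt m$. For every sample, $\eta\le\sqrt2$ and $\|K-\tilde K\|_F\le N\eta$.*

*Proof.* The vector $E\varphi_i$ is the centered average of $m$ independent copies of $\langle\hat\phi_1,\varphi_i\rangle\hat\phi_1$, whose second moment is at most $\mu_i$. Summing over $i$ bounds $\mathbb E\eta^2$. Changing one landmark changes $\eta$ by at most $\sqrt2/m$, so McDiarmid's inequality gives the tail bound.

Next, $\eta^2\le\|L_N\|_{HS}^2+\|L_m\|_{HS}^2\le2$. Finally, $L_m\Pi^\perp=0$, so (2) gives $\|K-\tilde K\|_F=N\|\Pi^\perp L_N\Pi^\perp\|_{HS}=N\|\Pi^\perp E\Pi^\perp\|_{HS}\le N\eta$. ∎

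### 3.2 Bounding the Approximation Error by Eigenvalue Crowding

Let $A,B\succeq0$ have eigenpairs $(\alpha_i,f_i)$ and $(\beta_j,f'_j)$, in decreasing order. Call a pair $(i,j)$ *near* if $\alpha_i/2<\beta_j<2\alpha_i$. Set
$$w_{ij}=\langle f_i,f_j'\rangle^2,\qquad e_i^2=\sum_{j:\ (i,j)\text{ near}}w_{ij}(\alpha_i-\beta_j)^2.$$
Since $\langle f_i,(A-B)f_j'\rangle=(\alpha_i-\beta_j)\langle f_i,f_j'\rangle$, we have $e_i\le\|(A-B)f_i\|$.

Define the *crowding* at a threshold $t>0$ by
$$F(t)=t^2\sum_{i:\ t/2<\alpha_i<2t}\min\left\{1,\frac{e_i^2}{(t-\alpha_i)^2}\right\},\tag{4}$$
where the minimum is $1$ if $t=\alpha_i$. The eigengap involves two eigenvalues, whereas $F(t)$ accounts for every eigenvalue close enough to be carried across $t$.

**Theorem 1.** *Let $(A,B)$ be $(L_N,L_m)$ or $(L_m,L_N)$. Let $t>0$, and let $r$ be the number of eigenvalues of $A$, or of $B$, that exceed $t$. Then*
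$$\|K_r-\hat K_r\|_F\le N\big(\sqrt{2F(t)}+6\eta\big).$$
*For $(A,B)=(L_N,L_N^{1/2}\Pi L_N^{1/2})$, the same bound holds for $\|K_r-\tilde K_r\|_F$.*

The proof is given in Appendix A. It remains to show that $F$ is small at most thresholds.

### 3.3 Bounding the Set of Crowded Thresholds

**Lemma 2.** *For arbitrary numbers $\alpha_i,e_i\ge0$ and $v>0$, the function (4) satisfies*
$$\nu\{F>v^2\}\le\frac8v\sum_ie_i\min\{1,\alpha_i/v\}.$$
*In particular, if $\sum_i\alpha_i\le1$, then*
$$\nu\{F>v^2\}\le8\min\left\{\frac{(\sum_ie_i^2)^{1/2}}{v^{3/2}},\ \frac{\sum_ie_i}{v},\ \frac{(\sum_i\alpha_ie_i^2)^{1/2}}{v^2}\right\}.\tag{5}$$

*Proof.* Let $F_i$ be the $i$th term of $F$, including the factor $t^2$. Terms with $e_i=0$ vanish almost everywhere and can be ignored. The function $F_i$ is supported on $(\alpha_i/2,2\alpha_i)$, and
$$F_i(t)/t\le2\alpha_i\min\{1,e_i^2/(t-\alpha_i)^2\}.$$
Thus $\int F_i\,d\nu\le8\alpha_ie_i$. We use this bound when $\alpha_i\le v$.

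When $\alpha_i>v$, put $h_i=\alpha_ie_i/v$ and remove the set $\{t>\alpha_i/2:|t-\alpha_i|\le h_i\}$. Its measure is at most $4h_i/\alpha_i=4e_i/v$. Outside it, the integral of $F_i$ is at most $4\alpha_ie_i^2/h_i=4e_iv$.

Markov's inequality outside the removed sets now gives
$$\nu\{F>v^2\}\le\sum_{\alpha_i>v}\frac{4e_i}v+\frac1{v^2}\Big(\sum_{\alpha_i>v}4e_iv+\sum_{\alpha_i\le v}8\alpha_ie_i\Big),$$
which is the first claim. The middle bound in (5) is immediate. The other two follow from Cauchy–Schwarz, using $\sum_i\min\{1,\alpha_i/v\}^2\le1/v$ and $\sum_i\alpha_i\le1$. ∎

Combining Lemma 2 with Theorem 1 answers the question of Section 2.

**Theorem 2.** *For every kernel matrix, every sample and every $\epsilon\in(0,1]$,*
$$\mathrm{err}_\epsilon\le13N(\eta/\epsilon)^{2/3}.$$
*Consequently,*
$$\mathbb E\,\mathrm{err}_\epsilon\le\frac{13N}{(\epsilon^2m)^{1/3}}.$$
*Conversely, for every $m$ and $m^{-1/2}\le\epsilon\le1$, there is a kernel matrix for which $\mathrm{err}_\epsilon\ge cN/(\epsilon^2m)^{1/3}$ with probability at least $0.9$.*

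*Proof.* Take $(A,B)=(L_N,L_m)$, so that $\sum_ie_i^2\le\eta^2$. With $v=4(\eta/\epsilon)^{2/3}$, the first bound in (5) gives $\nu\{F>v^2\}\le\epsilon$.

Suppose rank $r$ has error greater than $N(\sqrt2v+6\eta)$. By Theorem 1, $F>v^2$ on all of $(\mu_{r+1},\mu_r)$. These intervals are disjoint, and their measures are the weights of the ranks. Hence $\mathrm{err}_\epsilon\le N(\sqrt2v+6\eta)$, which is at most $13N(\eta/\epsilon)^{2/3}$ because $\eta\le\sqrt2$.

The bound in expectation follows from Lemma 1 and Jensen's inequality. The converse is proved in Appendix B. ∎

The next theorem identifies the decay profiles for which the rate in (1) survives without a gap.

**Theorem 3.** *For every kernel matrix and $\epsilon\in(0,1]$,*
$$\mathbb E\,\mathrm{err}_\epsilon\le\frac{18N}{\epsilon\sqrt m}\sum_i\sqrt{\mu_i}.$$
*Conversely, fix $\epsilon$ and a nonincreasing sequence $p_i\ge0$ with $\sum_ip_i\le1$ and $\sum_i\sqrt{p_i}=\infty$. Then $\sqrt m\,\sup_K\mathbb E\,\mathrm{err}_\epsilon/N\to\infty$ as $m\to\infty$, where $K$ ranges over kernel matrices of all sizes with $\mu_i\le p_i$.*

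*Proof.* Let $\eta_1=\sum_i\|E\varphi_i\|$, so that $\eta_1\ge\eta$. Repeat the previous proof with the middle bound in (5) and $v=8\eta_1/\epsilon$. This gives $\mathrm{err}_\epsilon\le18N\eta_1/\epsilon$, and Lemma 1 gives $\mathbb E\eta_1\le\sum_i\sqrt{\mu_i/m}$. The converse is proved in Appendix B. ∎

**Remark.** Mahdavi et al. (2012) name power-law spectra as a topic for further study. For the class $\mu_i=O(i^{-p})$ with $p>1$, Theorem 3 shows that their rate $N/\sqrt m$ holds at almost every cutoff if and only if $p>2$.

### 3.4 Finding an Accurate Rank

The crowding can be bounded from the eigenvalues of $\hat K$ alone. For $\delta\in(0,1)$, let $\ell=\ln(4m/\delta)$ and
$$\hat F(t)=t^2\sum_{j:\ t/2<\hat\mu_j<2t}\min\left\{1,\frac{\ell\hat\mu_j}{m(t-\hat\mu_j)^2}\right\}.$$

**Theorem 4.** *With probability at least $1-\delta$, for all $t>0$ simultaneously, the rank $r=\#\{j:\hat\mu_j>t\}$ satisfies*
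$$\|K_r-\hat K_r\|_F\le N\Big(26\sqrt{\hat F(t)}+12\sqrt{\ell/m}\Big).$$
*Moreover, for every sample, $\hat F(t)\le16(\ell/(\epsilon^2m))^{2/3}$ outside a set of $\nu$-measure at most $\epsilon$.*

The proof is given in Appendix C. Minimizing $\hat F$ over any interval $[\tau,e^{2\epsilon}\tau]$ therefore returns a rank with certified error $O(N(\ell/(\epsilon^2m))^{1/3})$. The interval may depend on the sample.

We now ask whether another rule could do better, and how the usual rule of cutting at the largest gap compares. Say that $r$ is *in the window* $[\tau,2\tau]$ for the true spectrum if $[\mu_{r+1},\mu_r]$ meets $[\tau,2\tau]$. For the sample spectrum, use $[\hat\mu_{r+1},\hat\mu_r]$ instead.

**Theorem 5.** *Let $m$ be sufficiently large.*

*(a) There are $K$ and $\tau$ such that, with probability at least $1-2/m$,*
$$\|K_s-\hat K_r\|_F\ge cNm^{-1/3}(\ln m)^{-1/6}$$
*for every $r\ge1$ and every $s$ in the window for either spectrum. The same holds for any prescribed list of $m$ approximations $K_bMK_b^\top$ in which each $M$ is a function of the landmarks.*

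*(b) There are $K$ and $\tau$ such that, with probability at least $1-2/m$, a single rank $r$ has both the largest absolute gap and the largest relative gap in the window, for both spectra, and*
$$\|K_r-\hat K_r\|_F\ge cNm^{-1/6}(\ln m)^{-1/3}.$$

*(c) For any $K$ and either spectrum, if the top eigenvalue is at least $2\tau$, then the rank with the largest absolute gap in the window has error at most $CN\eta^{1/3}$.*

The proof is given in Appendix D. By (a), even an oracle cannot improve the exponent $1/3$. By (b) and (c), the exponent of the largest-gap rule is exactly $1/6$. That rule fails because a gap can be the widest in its window and still have many eigenvalues at its two ends.

### 3.5 Truncating After the Extension

The matrix $\tilde K_r$ uses the same columns as $\hat K_r$. Its truncation depends on all of $K_b$, so Theorem 5(a) does not apply to it.

**Theorem 6.** *For every kernel matrix and $\epsilon\in(0,1]$,*
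$$\mathbb E\,\widetilde{\mathrm{err}}_\epsilon\le\frac{13N}{\sqrt{\epsilon m}}.$$
*Conversely, for every $m$ and $1/m\le\epsilon\le1$, there is a kernel matrix for which every choice of $m$ columns gives $\widetilde{\mathrm{err}}_\epsilon\ge cN/\sqrt{\epsilon m}$.*

The proof is given in Appendix E.

**Remark.** To bring $\mathrm{err}_\epsilon$ below $uN$ for small $u$, the standard method needs $\Theta(\epsilon^{-2}u^{-3})$ columns in the worst case. Truncating last needs $\Theta(\epsilon^{-1}u^{-2})$ columns, and no way of choosing them improves on uniform sampling by more than a constant factor.

## 4 Conclusion

A Nyström approximation needs an eigengap to reproduce $K_r$ at a prescribed rank, but it needs no assumption on the spectrum if the cutoff may move slightly. The sharp rate is then $N/m^{1/3}$ for the standard method and $N/\sqrt m$ when truncation comes last. The cutoff should be chosen by crowding, since the largest gap can be polynomially worse.

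We have not determined the exact logarithmic factors in Theorem 5. Our lower bounds use high-dimensional features, and the sharp dependence on $\epsilon$ for a fixed smooth kernel in fixed dimension remains open.

## Appendix A: Proof of Theorem 1

In all three cases $\|A-B\|_{HS}\le\eta$, by (2) and Lemma 1. The matrix $(w_{ij})$ is doubly stochastic, and
$$\sum_{i,j}w_{ij}(\alpha_i-\beta_j)^2=\|A-B\|_{HS}^2\le\eta^2,\qquad\sum_i(\alpha_i-\beta_i)^2\le\eta^2.\tag{6}$$
The second inequality is the theorem of Hoffman and Wielandt (1953).

Let $P_r$ and $Q_r$ project onto the first $r$ eigenvectors of $A$ and $B$. Let $S$ be the set of pairs $(i,j)$ with exactly one index at most $r$. Then
$$\|P_r-Q_r\|_{HS}^2=\sum_Sw_{ij},\qquad\|A(P_r-Q_r)\|_{HS}^2=\sum_S\alpha_i^2w_{ij}.$$

By the choice of $r$, either $\alpha_{r+1}\le t$ or $\beta_{r+1}\le t$. For $(i,j)\in S$, these two cases give respectively
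$$\alpha_i\le t+|\alpha_i-\beta_j|+|\alpha_j-\beta_j|,\qquad\alpha_i\le t+|\alpha_i-\beta_j|+|\alpha_i-\beta_i|.$$
Minkowski's inequality and (6) yield
$$\|A(P_r-Q_r)\|_{HS}\le t\|P_r-Q_r\|_{HS}+2\eta.\tag{7}$$
By symmetry, the same bound holds for $\|B(P_r-Q_r)\|_{HS}$.

Let $p$ and $q$ count the eigenvalues of $A$ and $B$ above $t$. Double stochasticity gives
$$\sum_Sw_{ij}=2\sum_{i\le r<j}w_{ij}=2\sum_{j\le r<i}w_{ij}.$$
If $q\le r\le p$, then $i\le r<j$ implies $\beta_j\le t<\alpha_i$. If $p\le r\le q$, then $j\le r<i$ implies $\alpha_i\le t<\beta_j$. In both cases $\sum_Sw_{ij}\le2\sum_{S'}w_{ij}$, where
$$S'=\{(i,j):\min(\alpha_i,\beta_j)\le t<\max(\alpha_i,\beta_j)\}.$$

A pair in $S'$ that is not near satisfies $t\le2|\alpha_i-\beta_j|$. By (6), these pairs contribute at most $4\eta^2$ to $t^2\sum_{S'}w_{ij}$.

A near pair in $S'$ satisfies $t/2<\alpha_i<2t$ and $|t-\alpha_i|\le|\alpha_i-\beta_j|$. For fixed $i$, the sum of $w_{ij}$ over these pairs is thus at most $\min\{1,e_i^2/(t-\alpha_i)^2\}$. So the near pairs contribute at most $F(t)$.

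It follows that $t^2\|P_r-Q_r\|_{HS}^2\le2F(t)+8\eta^2$. With (7), we obtain
$$\max\{\|A(P_r-Q_r)\|_{HS},\ \|B(P_r-Q_r)\|_{HS}\}\le\sqrt{2F(t)}+5\eta.\tag{8}$$

If $\hat\mu_r>0$, then (2) and (3) give $\|K_r-\hat K_r\|_F\le N\|L_N(H_r-\hat H_r)\|_{HS}$, and (8) applies.

If $\hat\mu_r=0$, then $\hat K_r=\tilde K$ has rank less than $r$. Hence $\|K-K_r\|_F\le\|K-\tilde K\|_F\le N\eta$, and the error is at most $2N\eta$.

For the last claim,
$$\|K_r-\tilde K_r\|_F=N\|AP_r-BQ_r\|_{HS}\le N\big(\|A(P_r-Q_r)\|_{HS}+\eta\big),$$
and (8) applies again. ∎

## Appendix B: Proof of the Lower Bounds in Theorems 2 and 3

We use the linear kernel. A *layer* consists of $d$ mutually orthogonal planes and has rational parameters $a,\gamma,\sigma$ with
$$0<\sigma\le\gamma\le a/4,\qquad\sigma\le\tfrac18\sqrt{a/m}.\tag{9}$$
Plane $h$ has an orthonormal basis $u_h,u_h'$ and a sign $\theta_h$. We place the fractions
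$$\tfrac a2+\gamma,\qquad\tfrac a2-\gamma,\qquad\tfrac a2+\theta_h\sigma,\qquad\tfrac a2-\theta_h\sigma$$
of the data at $u_h$, $u_h'$, $(u_h+u_h')/\sqrt2$ and $(u_h-u_h')/\sqrt2$, respectively. The layer has total mass $2ad$.

All other data points are orthogonal to the layer. Unused mass is placed at the zero vector, and $N$ is a common denominator of all the fractions.

On plane $h$, the operator $L_N$ equals
$$\begin{pmatrix}a+\gamma&\theta_h\sigma\\\theta_h\sigma&a-\gamma\end{pmatrix}.$$
Its eigenvalues are $a\pm g$, where $g=\sqrt{\gamma^2+\sigma^2}\in(\gamma,\sqrt2\gamma]$. They do not depend on the signs.

Say that rank $s$ *splits* the layer if $\mu_s>a-g$ and $\mu_{s+1}<a+g$. In that case $H_s$ keeps the upper eigenvector of each plane and annihilates the lower one. Therefore $\langle u_h,H_su_h'\rangle=\theta_h\sigma/(2g)$.

**Lemma 3.** *Let all signs be independent and uniform, and let $M$ be a function of the vectors $\hat\phi_1,\dots,\hat\phi_m$. Fix a layer. With probability at least $1-e^{-d/32}$, every rank $s$ that splits the layer satisfies*
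$$\|K_s-K_bMK_b^\top\|_F\ge\frac{Na\sigma\sqrt d}{12\gamma}.$$

*Proof.* We have $K_bMK_b^\top=X^\top TX$ with $T=\sum_{i,j}M_{ij}\hat\phi_i\hat\phi_j^\top$. Let $W$ count the planes of the layer with $\theta_h\langle u_h,Tu_h'\rangle\le0$. The span of the layer is invariant under $L_N$, and $L_N\succeq(a/2)I$ on it. By (2),
$$\|K_s-K_bMK_b^\top\|_F\ge\frac{Na}2\Big(\sum_h\langle u_h,(H_s-T)u_h'\rangle^2\Big)^{1/2}\ge\frac{Na\sigma\sqrt W}{4g}.$$
It therefore suffices to bound the probability that $W<d/4$.

Let $\mathbb P$ be the joint law of the signs and the landmarks. Let $\mathbb Q$ be the law obtained by drawing the landmarks with $\sigma$ replaced by $0$ in this layer. Under $\mathbb Q$, the signs of the layer are independent of $T$, so Hoeffding's inequality gives $\mathbb Q(W<d/4)\le e^{-d/8}$. By (9),
$$\mathbb E_{\mathbb Q}\left(\frac{\mathrm d\mathbb P}{\mathrm d\mathbb Q}\right)^2=\left(1+\frac{4d\sigma^2}a\right)^m\le e^{d/16}.$$
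Cauchy–Schwarz gives $\mathbb P(W<d/4)\le e^{-d/32}$. ∎

**Disjoint layers.** Take layers indexed by $k$, each with $d=96$. Suppose their intervals $[a_k-g_k,a_k+g_k]$ are disjoint and $\sum_k\gamma_k/a_k\ge\epsilon$.

Each interval is the gap at some rank $r_k$. This rank splits layer $k$, does not depend on the signs, and has weight greater than $2\gamma_k/a_k$. Apply Lemma 3 to layer $k$ with $M=[\hat K]_{r_k}^\dagger$. Its conclusion fails with probability at most $e^{-3}<0.05$.

By Markov's inequality, with probability at least $0.9$ the failing layers account for at most half of $\sum_k\gamma_k/a_k$. The remaining ranks then have total weight greater than $\epsilon$. Averaging over the signs, some fixed choice of signs gives
$$\Pr\left(\mathrm{err}_\epsilon\ge\min_k\frac{Na_k\sigma_k}{2\gamma_k}\right)\ge0.9.\tag{10}$$

**Theorem 2.** Choose a rational $\rho$ between $\frac1{16}(\epsilon/m)^{1/3}$ and $\frac18(\epsilon/m)^{1/3}$. Since $\epsilon\ge m^{-1/2}$, we have $\rho\le\min\{\epsilon,1/8\}$. Let $J=\lceil\epsilon/\rho\rceil\le2\epsilon/\rho$. For $0\le k<J$, put
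$$a_k=\frac{2^{-21}}{m\rho^2}(1+4\rho)^{-k},\qquad\gamma_k=\sigma_k=\rho a_k.$$
Condition (9) holds, and the total mass is at most $192Ja_0\le384\cdot2^{12}\cdot2^{-21}<1$. The intervals are disjoint because $1+\sqrt2\rho<(1+4\rho)(1-\sqrt2\rho)$. Also $\sum_k\gamma_k/a_k=J\rho\ge\epsilon$.

Finally, $a_k\ge e^{-4}a_0\ge c(\epsilon^2m)^{-1/3}$, so (10) proves the claim. ∎

**Theorem 3.** Let $y_k=k+\lceil(2/p_{192k})^{1/2}\rceil$ for $k\ge1$. These integers are strictly increasing, and $1/y_k\ge\frac14\min\{1/k,\sqrt{p_{192k}}\}$.

By monotonicity and Cauchy condensation, $\sum_j2^j\sqrt{p_{192\cdot2^j}}$ diverges. So does $\sum_j\min\{1,2^j\sqrt{p_{192\cdot2^j}}\}$. A second use of condensation gives $\sum_k1/y_k=\infty$.

Fix a rational $\xi\in(0,1/12]$, and choose $J$ with $\sum_{k\le J}\xi/y_k\ge\epsilon$. For $k\le J$, put
$$a_k=y_k^{-2},\qquad\gamma_k=\xi y_k^{-3},\qquad\sigma_k=\frac1{8y_k\lceil\sqrt m\rceil}.$$
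Condition (9) holds for all large $m$. The intervals are disjoint because $a_k-a_{k+1}\ge y_k^{-3}/4>g_k+g_{k+1}$.

The eigenvalues of layer $k$ have indices at most $192k$ and values at most $2a_k\le p_{192k}$. Thus $\mu_i\le p_i$ for all $i$, and the total mass $\sum_i\mu_i$ is at most one.

By (10), $\mathbb E\,\mathrm{err}_\epsilon\ge0.9N/(16\xi\lceil\sqrt m\rceil)$ for all large $m$. Since $\xi$ can be arbitrarily small, the claim follows. ∎

## Appendix C: Proof of Theorem 4

We use the intrinsic-dimension matrix Bernstein inequality (Tropp, 2015, Theorem 7.7.1). Let $Y_k$ be independent, centered, symmetric matrices with $\|Y_k\|_2\le\rho$ and $\sum_k\mathbb EY_k^2\preceq\Sigma$. For $x\ge\|\Sigma\|_2^{1/2}+\rho/3$,
$$\Pr\Big(\lambda_{\max}\Big(\sum_kY_k\Big)\ge x\Big)\le\frac{4\operatorname{tr}\Sigma}{\|\Sigma\|_2}\exp\left(-\frac{x^2/2}{\|\Sigma\|_2+\rho x/3}\right).$$

Let $s_0=54\ell/m$. Consider the values $s=2^is_0\le1$ with $i\ge0$, of which there are at most $m$. Put
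$$G_s=(L_N+sI)^{-1/2},\qquad Y_k=\pm\frac1mG_s(\hat\phi_k\hat\phi_k^\top-L_N)G_s.$$
The hypotheses hold with $\rho=1/(ms)$ and $\Sigma=\rho(G_sL_NG_s+zz^\top)$, where $z$ is any unit vector. Here $\rho\le\|\Sigma\|_2\le2\rho$ and $\operatorname{tr}\Sigma/\|\Sigma\|_2\le1/s+1\le2m$.

Take $x_s=\frac12\sqrt{s_0/s}\le\frac12$. This value is admissible, and the exponential factor is at most $e^{-3\ell}$. A union bound over $s$ and the sign shows that
$$\|G_sEG_s\|_2\le x_s\quad\text{for all these }s,$$
except with probability $16m^2e^{-3\ell}\le\delta/4$. By Lemma 1, $\eta\le2\sqrt{\ell/m}$ except with probability $\delta/2$. Assume both events hold.

We apply Theorem 1 with $(A,B)=(L_m,L_N)$. Then $e_j=\|PE\hat\varphi_j\|$, where $P$ is the spectral projection of $L_N$ onto $(\hat\mu_j/2,2\hat\mu_j)$.

If $\hat\mu_j<s_0$, the definition of a near pair gives $e_j^2\le\hat\mu_j^2\le s_0\hat\mu_j$.

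Otherwise choose $s$ with $s\le\hat\mu_j<2s$. Since $x_s\le1/2$, we have $L_N+sI\preceq2(L_m+sI)$. Therefore
$$e_j^2\le\|PG_s^{-1}\|_2^2\;x_s^2\;\|G_s^{-1}\hat\varphi_j\|^2\le3\hat\mu_j\cdot\frac{s_0}{4s}\cdot4\hat\mu_j\le6s_0\hat\mu_j.$$

In both cases $e_j^2\le324\,\ell\hat\mu_j/m$. Hence $F\le324\hat F$, and Theorem 1 gives the first claim. The second claim is the first bound in (5), applied with $\alpha_j=\hat\mu_j$ and $e_j^2=\ell\hat\mu_j/m$. ∎

## Appendix D: Proof of Theorem 5

In both constructions below, $\tau\ge(\ln m)/m$, and there are at most $m$ distinct nonzero points, each of mass at most $4\tau$. The operator $E$ is block diagonal, and each block involves at most four of these points. Bernstein's inequality for their sample frequencies and a union bound give, with probability at least $1-1/m$,
$$\max_i|\hat\mu_i-\mu_i|\le\|E\|_2\le C_1\sqrt{\tau\ln m/m},\tag{11}$$
where $C_1$ is absolute. In both constructions $\sigma$ is a rational number between $\frac1{32}\sqrt{\tau/m}$ and $\frac1{16}\sqrt{\tau/m}$. The signs are first taken at random and then fixed by averaging.

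**(a)** Let $d=\lceil96\ln m\rceil$. Choose a rational $\tau$ between $\frac1{128}(md^2)^{-1/3}$ and $\frac1{64}(md^2)^{-1/3}$. Use layers with $d$ planes, $\gamma=\sigma$, and centers $a_k=\tau/2+2k\sigma$, for all $k\ge0$ with $a_k\le4\tau$.

For large $m$, condition (9) holds and there are at most $64\sqrt{m\tau}\le m$ layers. Their total mass is at most $512\,d\sqrt m\,\tau^{3/2}\le1$.

Since $g=\sqrt2\sigma$, the open intervals $(a_k-g,a_k+g)$ cover $[\tau/2,3\tau]$. The right side of (11) is at most $\tau/2$ for large $m$. Hence, if $s$ is in the window for either spectrum, then $[\mu_{s+1},\mu_s]$ meets $[\tau/2,3\tau]$, and so $s$ splits some layer.

Apply Lemma 3 to every layer and each of the $m$ approximations. This covers every $\hat K_r$, since $\hat K_r=\hat K_m$ for $r\ge m$. The total failure probability is at most $m^2e^{-d/32}\le1/m$. Outside this event, all the errors are at least
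$$N\tau\sqrt d/24\ge cNm^{-1/3}(\ln m)^{-1/6}.$$

**(b)** Choose a rational $\tau$ between $(\ln m/m)^{1/3}$ and twice that value. Use one layer with
$$a=3\tau/2,\qquad\gamma=C_2\tau^2,\qquad d=\lfloor1/(6\tau)\rfloor,$$
where $C_2$ is a large integer constant. The layer has mass at most $1/2$, and (9) holds for large $m$.

Add orthonormal vectors, orthogonal to the layer, with rational masses in $[\tau/2,a-g)\cup(a+g,3\tau]$, including the masses $\tau/2$ and $3\tau$. Each mass is an eigenvalue of $L_N$. Choose the masses so that consecutive positive eigenvalues differ by at most $\gamma/8$, except across the central gap $(a-g,a+g)$.

This needs $O(\tau/\gamma)$ vectors, of total mass $O(1/C_2)$. Fix $C_2$ so that this mass is at most $1/2$ and the right side of (11) is at most $\gamma/16$.

Under (11), the following statements hold for both spectra:

- The central gap is in the window and has length at least $15\gamma/8$. Its lower endpoint is at most $2\tau$.
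- Every other gap at a rank less than $n$ has length at most $\gamma/4$. Its lower endpoint is at least $\tau/3$.
- Rank $n$ is not in the window.

The ratio of length to lower endpoint is at least $15\gamma/(16\tau)$ for the central gap and at most $3\gamma/(4\tau)$ for the others. So the central rank has both the largest absolute gap and the largest relative gap.

The central rank splits the layer. By Lemma 3, except with probability $e^{-d/32}\le1/m$, its error is at least
$$\frac{Na\sigma\sqrt d}{12\gamma}\ge\frac{cN}{\tau\sqrt m}\ge\frac c2\,Nm^{-1/6}(\ln m)^{-1/3}.$$

**(c)** Let $A$ be the operator whose spectrum is used, and let $B$ be the other one. At most $1/\tau$ eigenvalues of $A$ are at least $\tau$. Hence at most $1/\tau$ intervals $[\alpha_{r+1},\alpha_r]$ cover the window, and the longest has length at least $\tau^2$.

For that rank, put $t=\alpha_{r+1}+\tau^2/2\le3\tau$. Every eigenvalue of $A$ is at distance at least $\tau^2/2$ from $t$, and at most $2/t$ of them exceed $t/2$. Therefore
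$$F(t)\le\min\{6\tau,\ 36\eta^2/\tau^2\}\le11\eta^{2/3}.$$
Theorem 1 and $\eta\le\sqrt2$ complete the proof. ∎

## Appendix E: Proof of Theorem 6

**Upper bound.** We track a potential as landmarks are added, as in analyses of adaptive sampling such as that of Chen et al. (2022). Write $L=L_N$, and draw one extra landmark for the analysis. Let $\Pi_k$ project onto the span of the first $k$ landmarks, and put
$$R_k=L^{1/2}\Pi_k^\perp L^{1/2},\qquad\zeta_k=\|L^{1/4}R_kL^{1/4}\|_{HS},\qquad\Psi_k=\|L\Pi_k^\perp\|_{HS}^2.$$
The operators $R_k$ are positive semidefinite and decrease with $k$, so $\zeta_k$ is nonincreasing. The sample operator of the first $k$ landmarks annihilates the range of $\Pi_k^\perp$, so Lemma 1 gives $\mathbb E\Psi_k\le1/k$.

Let $z=\Pi_k^\perp\hat\phi_{k+1}$. If $z\ne0$, then $\Psi_k-\Psi_{k+1}=\|Lz\|^2/\|z\|^2$. Since $\|z\|\le1$, we always have $\Psi_k-\Psi_{k+1}\ge\|Lz\|^2$. Given the first $k$ landmarks, the expectation of $\|Lz\|^2$ is $\|L^{1/2}R_k\|_{HS}^2$, which is at least $\zeta_k^2$ by (3).

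Summing from $k_0=\lceil m/2\rceil$ to $m$ gives $(m-k_0+1)\,\mathbb E\zeta_m^2\le1/k_0$. Hence
$$\mathbb E\zeta_m^2\le4/m^2.\tag{12}$$

Now take $A=L$ and $B=L-R_m$. Near pairs satisfy $\alpha_i\le\sqrt{2\alpha_i\beta_j}$. Also $B^{1/2}\preceq A^{1/2}$, because $B\preceq A$ and the square root is operator monotone. Therefore
$$\sum_i\alpha_ie_i^2\le\sqrt2\sum_{i,j}\sqrt{\alpha_i\beta_j}\,\langle f_i,R_mf_j'\rangle^2=\sqrt2\operatorname{tr}(R_mA^{1/2}R_mB^{1/2})\le\sqrt2\,\zeta_m^2.$$

The third bound in (5) gives $\nu\{F>v^2\}\le10\zeta_m/v^2$. Taking $v^2=10\zeta_m/\epsilon$ and arguing as in Theorem 2, we obtain
$$\widetilde{\mathrm{err}}_\epsilon\le N\big(\sqrt{20\zeta_m/\epsilon}+6\eta\big).$$
By (12) and Lemma 1, the expectation is at most $(\sqrt{40}+6)N/\sqrt{\epsilon m}\le13N/\sqrt{\epsilon m}$.

**Lower bound.** Let $J=\lceil5\sqrt{\epsilon m}\rceil\le6\sqrt{\epsilon m}$ and $\rho=J/(4m)\le3/2$. For $0\le k<J$, put $a_k=(1+2\rho)^{-k}/(6J)$. Then $a_k\ge e^{-18}/(6J)\ge c/\sqrt{\epsilon m}$.

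Let $K$ be block diagonal, padded with zeros, with two blocks for each $k$:

- a *plain* block $\mathbf 1\mathbf 1^\top$ of order $Na_k$;
- a *noisy* block $\frac12(\mathbf 1\mathbf 1^\top+I)$ of order $2(1+\rho)Na_k$.

Blocks of the second kind also appear in the lower bounds of Wang and Zhang (2013). The orders sum to at most $N$, and we take $N$ to be a large multiple of all denominators. Then
$$\lambda_{2k+1}=(1+\rho)Na_k+\tfrac12,\qquad\lambda_{2k+2}=Na_k,\qquad\lambda_{2J+1}=\tfrac12.$$
Rank $2k+1$ has weight at least $\ln(1+\rho)\ge\rho/2$, and rank $2J$ has weight greater than one.

Fix any $m$ columns. If they miss some plain block $k$, then rank $2J$ has error at least $Na_k$, and we are done. Otherwise $\tilde K$ is block diagonal and reproduces every plain block.

At least $J/2$ noisy blocks contain $q\le2m/J=1/(2\rho)$ distinct selected columns. In such a block, each unselected diagonal entry of $\tilde K$ equals $q/(2q+2)$. For large $N$, the trace of that block of $\tilde K$ is therefore at most
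$$m+\frac{1+\rho}{1+2\rho}Na_k<Na_k.$$
So every eigenvalue of this block is smaller than the nonzero eigenvalue of plain block $k$.

It follows that $\tilde K_{2k+1}$ either retains plain block $k$ or vanishes on noisy block $k$. But $K_{2k+1}$ vanishes on the former and has norm greater than $Na_k$ on the latter. In both cases the error at rank $2k+1$ is at least $Na_k$.

These ranks have total weight at least $J\rho/4=J^2/(16m)>\epsilon$, which proves the claim. ∎
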